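\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Jall}{J_{\mathrm{all}}}
\newcommand{\Rsrc}{\hat R^{\mathrm{src}}_\lambda}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\GTL}{\texttt{GreedyTL}}

\title{Sharp Guarantees for Greedy Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
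In this paper we study how much accuracy is lost when $k$ source hypotheses and features are selected greedily instead of optimally.
The known risk bound for the \GTL{} algorithm carries a factor $1+16(k+1)^2\mu$ and requires $\mu<1/(6k)$, where $\mu$ is the regularized correlation between the candidates.
Both come from the analysis of Forward Regression by Das and Kempe.
We determine the exact worst-case factor of Forward Regression for every $k\ge2$ and every $\mu\le 1/(3k-2)$.
For $k\mu\le 1-1/\sqrt2$ it equals $\big(\frac{1-\mu}{1-(2k-1)\mu}\big)^2$, so it is $1+\Theta(k\mu)$ and at most $9/4$ on the previously covered range.
We also find the factor, up to an absolute constant, as far as $\mu=1/(2k-1)$, where it becomes infinite.
From this we derive risk bounds for \GTL{} whose leading constant cannot be lowered in general, including a fast rate for the excess risk that remains valid without regularization.
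\end{abstract}

\section{Introduction}
A learner that faces a new task often has few labeled examples and many predictors trained on other tasks.
Hypothesis Transfer Learning treats these predictors, the \emph{source hypotheses}, as additional features~\cite{KO13,KO17}.
When there are thousands of them, only a small number $k$ can be fitted reliably, and finding the best $k$ is \textbf{NP}-hard.

Kuzborskij, Orabona and Caputo~\cite{KOC} proposed to select sources and features one at a time by \GTL, an $L2$-regularized form of Forward Regression (FR).
Their main theorem compares the risk of \GTL{} with the optimal selection.
Let $\gamma$ bound the sample correlations, let $\lambda$ be the regularization parameter, and put $\mu=\gamma/(1+\lambda)$.
The theorem assumes $\mu<1/(6k)$ and charges a factor $1+16(k+1)^2\mu$ for being greedy.
This factor can be of order $k$ within the permitted range, and it is close to one only if $\mu\ll k^{-2}$.

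The goal of this paper is to find the true factor.
Our key contribution is an exact worst-case analysis of FR after $k$ steps, for all $\mu\le1/(3k-2)$.
On a range that contains the one in~\cite{KOC}, the answer is
\[
\left(\frac{1-\mu}{1-(2k-1)\mu}\right)^2 .
\]
For example, at $k=10$ and $\mu=0.01$ the factor drops from $20.36$ to less than $1.5$.
The factor is finite precisely when $\mu<1/(2k-1)$, and we determine the order of its growth near this threshold.
We then prove risk bounds for the unchanged algorithm with this factor as the leading constant.
Their estimation term is $\tilde{\mathcal O}(k/m)$ for $m$ examples, with no dependence on $1/\lambda$.

We review earlier results in Section~\ref{sec:related} and set up the problem in Section~\ref{sec:setup}.
Section~\ref{sec:main} states and discusses the guarantees, and Section~\ref{sec:worst} describes the instances that attain them.
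All proofs are in the appendix.

\section{Related Work}\label{sec:related}
The closest result is due to Das and Kempe~\cite{DK08}, and it is the one used in~\cite{KOC}.
If pairwise correlations are at most $\mu<1/(6k)$, then the squared error of FR after $k$ steps is within a factor $1+16(k+1)^2\mu$ of the optimum.
We are not aware of a later improvement of its order.
The analysis through the submodularity ratio~\cite{DK11} needs weaker assumptions, but it approximates the explained variance.
It gives no multiplicative control of the error when the optimal error is small.

A parallel line of work concerns Orthogonal Matching Pursuit, which has a slightly different selection rule.
Improving on Gilbert, Muthukrishnan and Strauss~\cite{GMS}, Tropp~\cite{Tropp} proved a factor $1+6k$ for the squared error after $k$ steps when $\mu\le1/(3k)$.
Constant factors were obtained by taking more steps.
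Livshitz~\cite{Liv} proved a factor $9$ after $2k$ steps when $\mu\le1/(20k)$.
Under restricted isometry, a constant multiple of $k$ steps suffices, and the output can afterwards be pruned to $k$ terms~\cite{Zhang,CDD}.
Like Livshitz, we charge each wrong selection to the part of the target that the optimal subset leaves unexplained.
Our accounting differs in that all of its inequalities can be tight simultaneously.

For exactly sparse targets, the threshold $\mu<1/(2k-1)$ and its sharpness are well known~\cite{Tropp,CWX}.
Herzet, Soussen, Idier and Gribonval~\cite{HSIG} extended the condition to runs that start from a partly wrong support.
We use their bound on correlations after projection, and our lower bounds use the equiangular vectors familiar from this literature.
The new part of the lower bound is the choice of the target.

With ridge regularization there are also guarantees that do not assume small correlations.
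Xie and Deng~\cite{XD} analyze greedy selection through sparse eigenvalues, and Yi and Li~\cite{YL} round a convex relaxation when the data have low rank.
Mussmann~\cite{Mus} bounds the ratio of greedy Bayesian design by the largest leverage score plus $1.582$, which corresponds to $1/\lambda+1.582$ here.
That bound complements ours: it allows any correlations, but it does not approach one and it diverges as $\lambda\to0$.
Finally, statistical rates for greedy regression with a data-dependent number of steps appear in~\cite{BCDD,Koz}.
We keep the budget at exactly $k$, and use standard tools to pass from the sample to the population.

\section{Source Selection as Subset Selection}\label{sec:setup}
\noindent\textbf{\emph{Definitions.}}
The training examples $(\bx_1,y_1),\dots,(\bx_m,y_m)\in\R^d\times\{-1,1\}$ are i.i.d.
We write $R(h)=\E(h(\bx)-y)^2$ for the risk and $\hat R(h)$ for its sample version.
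The risk is minimized by $f(\bx)=\E[y\mid\bx]$, and $R(h)-R(f)=\E(h(\bx)-f(\bx))^2$.
Let $a_+=\max\{a,0\}$, and let $\clip$ denote truncation to $[-1,1]$.

We are given $n$ source hypotheses, fixed independently of the sample, and we put $N=d+n$.
The vector $\bz(\bx)\in\R^N$ lists the features and the source predictions, each standardized to mean zero and variance one over $\bx_1,\dots,\bx_m$.
Columns that are constant on the sample are discarded, and we identify each source with its standardized version.
Let $\bZ$ have rows $\bz(\bx_i)^\top$, let $\hat\bC=\bZ^\top\bZ/m$, and let $h_{\bw}(\bx)=\bw^\top\bz(\bx)$.
Throughout, $k\ge2$ and there are at least $k$ columns.

\medskip\noindent\textbf{\emph{Source Selection.}}
For $\lambda\ge0$ let $J(\bw)=\hat R(h_{\bw})+\lambda\|\bw\|_2^2$, and define
\begin{gather*}
\OPT=\min_{\|\bw\|_0\le k}J(\bw),\qquad \Jall=\min_{\bw}J(\bw),\\
A=\min_{\|\bw\|_0\le k}\Big\{\frac1m\sum_{i=1}^m\big(h_{\bw}(\bx_i)-f(\bx_i)\big)^2+\lambda\|\bw\|_2^2\Big\}.
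\end{gather*}
The first is the value of the $k$-Source Selection problem of~\cite{KOC}, attained at some $\bw^\star$.
The second is the value of ridge regression on all columns.
The third is the value of $k$-Source Selection with the label noise removed.
In~\cite{KOC} the quality of the sources is measured by
\[
\Rsrc=\min_{1\le|S|\le k}\Big\{\frac{\lambda}{|S|}+\frac1{|S|}\sum_{i\in S}\hat R(z_i)\Big\},
\]
where $S$ ranges over sets of sources.
As observed there, uniform weights on $S$ and Jensen's inequality give $\OPT\le\Rsrc$.

\medskip\noindent\textbf{\emph{Forward Regression.}}
Consider a finite family of at least $k$ nonzero vectors $\phi_i$ and a target vector in a Euclidean space.
The \emph{coherence} of the family is $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|/(\|\phi_i\|\|\phi_j\|)$.
Let $\Pi_S$ be the orthogonal projection onto the span of $\{\phi_i:i\in S\}$, and let $F(S)$ be the squared distance from the target to this span.
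A \emph{run} of FR starts from $S_0=\varnothing$ and obtains $S_{t+1}$ by adding an index $i\notin S_t$ that minimizes $F(S_t\cup\{i\})$.
Ties may be broken arbitrarily.

We define $\rho(k,\mu)\in[1,\infty]$ as the smallest constant for which
\[
F(S_k)\le\rho(k,\mu)\min_{|T|=k}F(T)
\]
holds for all families of coherence at most $\mu$, all targets and all runs.
It is nondecreasing in $\mu$.

\section{Guarantees for Greedy $k$-Source Selection}\label{sec:main}
In this section we recall the algorithm of~\cite{KOC} and state our results for it.

\medskip\noindent\textbf{GreedyTL.}
\emph{Start with $S=\varnothing$. Repeat $k$ times: add to $S$ the new index that makes $\min_{\mathrm{supp}(\bw)\subseteq S}J(\bw)$ smallest.
Return the minimizer $\hat\bw$ for the final set, and predict with $\hat h=\clip\circ\, h_{\hat\bw}$.}

\medskip\noindent\textbf{\emph{Risk Bounds.}}
We begin with the main result. The value of $\rho$ on the rest of the range is the subject of Theorem~\ref{thm:ratio}.

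\begin{theorem}\label{thm:risk}
Fix $k\ge2$, $\lambda\ge0$ and $\delta\in(0,1)$, and let
\[
\Delta=\frac{(k+2)\ln(25mN)+\ln(12/\delta)}{m}.
\]
With probability at least $1-\delta$ the following holds.
Suppose that $0<\gamma<\frac{1+\lambda}{2k-1}$ and $|\hat C_{ij}|\le\gamma$ for all $i\ne j$, and put $\mu=\gamma/(1+\lambda)$.
Then $\rho=\rho(k,\mu)$ is finite, and
\begin{align}
\sqrt{R(\hat h)}&\le\sqrt{\OPT+(\rho-1)(\OPT-\Jall)}+4\sqrt\Delta,\label{eq:risk}\\
\sqrt{R(\hat h)-R(f)}&\le\sqrt\rho\,\big(\sqrt A+10\sqrt\Delta\big).\label{eq:excess}
\end{align}
If $k\mu\le1-1/\sqrt2$, then $\rho=\big(\frac{1-\mu}{1-(2k-1)\mu}\big)^2$.
\end{theorem}

For comparison, Theorem~3 of~\cite{KOC} assumes $\mu<1/(6k)$ and states that
\begin{equation}\label{eq:old}
R(\hat h)\le\hat R(\clip\circ\,h_{\bw^\star})+\big(1+16(k+1)^2\mu\big)\Rsrc
+\tilde{\mathcal O}\bigg(\frac{1+k\tau}{\lambda m}+\sqrt{\Rsrc\,\frac{1+k\tau}{\lambda m}}\bigg),
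\end{equation}
where $\tau$ is the largest squared sup-norm of a source.
Under the same assumption,
\[
\rho-1=\frac{4(k-1)\mu(1-k\mu)}{(1-(2k-1)\mu)^2}\le\frac{15}2(k-1)\mu\le\frac54 .
\]
Hence even the crude estimates $\OPT\le\Rsrc$ and $\Jall\ge0$ turn~\eqref{eq:risk} into
\[
R(\hat h)\le\Big(1+\frac{15}2(k-1)\mu\Big)\Rsrc+12\sqrt{\Rsrc\Delta}+16\Delta .
\]
The first term of~\eqref{eq:old} is gone, and the cost of greedy selection has order $k\mu$ instead of $k^2\mu$.
Up to logarithms in $m$, $N$ and $1/\delta$, the estimation term is no larger than in~\eqref{eq:old} whenever $\lambda\le\tau$.
This includes all $\lambda\le1$, because standardized sources have $\tau\ge1$.
For larger $\lambda$ a norm-based estimation term can be smaller, and Corollary~\ref{cor:ridge} below can be combined with such a term instead.

Inequality~\eqref{eq:excess} covers a case that~\eqref{eq:old} does not.
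Suppose that the labels are noisy and no single source is accurate, but some combination of $k$ columns is close to $f$.
Then $\Rsrc$ is of constant order, so~\eqref{eq:old} leaves a constant gap for every $m$.
In contrast, for $\mu<1/(6k)$, inequality~\eqref{eq:excess} bounds the excess risk by $\mathcal O(A)+\tilde{\mathcal O}(k/m)$.
It needs no lower bound on the coefficients, and the algorithm need not find the best subset.

\medskip\noindent\textbf{\emph{Approximation Guarantees.}}
We now state the deterministic result behind Theorem~\ref{thm:risk}.
For $\mu>0$ and $1\le s\le k$ put
\[
L=1+\frac1\mu,\qquad g=L-2k,\qquad D_s=(L-k)(L-k-s),
\]
and, when $L>k+s$,
\begin{equation}\label{eq:rhos}
\rho_s=\frac{(L-s)^2(L-s-1)^2}{\big(D_s-k(k-1)\big)^2+\frac13(s^2-1)D_s}.
\end{equation}

\begin{theorem}\label{thm:ratio}
Let $k\ge2$ and $\mu>0$.
\begin{enumerate}[(i)]
\item If $\mu\le\frac1{3k-2}$, then $\rho(k,\mu)=\max_{1\le s\le k}\rho_s$.
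\item If $k\mu\le1-1/\sqrt2$, then $\rho(k,\mu)=\rho_1=\big(\frac{1-\mu}{1-(2k-1)\mu}\big)^2$.
\item If $\frac1{3k-1}\le\mu<\frac1{2k-1}$, then
\[
\frac{k^3}{5H}\le\rho(k,\mu)\le\frac{9k^3}{H},\qquad\text{where }H=\sum_{j\ge0}(g-j)_+^2 .
\]
\item If $\mu\ge\frac1{2k-1}$, then $\rho(k,\mu)=\infty$.
\end{enumerate}
\end{theorem}

The index $s$ counts the selections outside the optimal subset.
For small correlations the worst run makes one mistake, at the first step.
For larger correlations several mistakes can be worse: at $k=3$ and $\mu=1/7$ we have $\rho_1=9$ and $\rho_2=75/8$.

Since $\max\{g^2,g^3/3\}\le H\le g^2+g^3/3$, part~(iii) says that $\rho$ has order $k^3/(g^2(1+g))$ near the threshold.
Taking $g=k$ also shows that $\rho(k,\mu)\le27$ for all $\mu\le1/(3k-1)$.
More generally, $\rho$ is bounded independently of $k$ whenever $k\mu\le c$ for a fixed $c<1/2$.
Part~(iv) is the known failure of exact recovery, included for completeness.

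\begin{cor}\label{cor:ridge}
If $|\hat C_{ij}|\le\gamma$ for all $i\ne j$, where $0<\gamma<\frac{1+\lambda}{2k-1}$, then
\[
J(\hat\bw)-\Jall\le\rho\Big(k,\frac\gamma{1+\lambda}\Big)\,(\OPT-\Jall).
\]
\end{cor}

This replaces Corollary~1 of~\cite{KOC}.\footnote{That corollary reads $J(\hat\bw)\le(1+\epsilon)\OPT-\epsilon\lambda/(1+\lambda)$ with $\epsilon=16(k+1)^2\mu$, so it has $\lambda/(1+\lambda)$ where we have $\Jall$.
This change is needed, because the stated inequality forces $\OPT\ge\lambda/(1+\lambda)$.
However, $k$ columns with pairwise correlation $\gamma>0$ whose sum is proportional to $\by$ have $\OPT=\lambda/(1+\lambda+(k-1)\gamma)$.
The subtracted term is not used in~\eqref{eq:old}.}
We note that deleting unselected columns leaves a run valid.
For this reason our bounds need small correlations only among the at most $2k$ columns that are selected by the algorithm or by the comparator.

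\section{Worst-Case Instances}\label{sec:worst}
In this section we describe one family of instances that gives all our lower bounds.
Fix $1\le s\le k$ and a real $L\ge2k$ with $L>k+s$.
Take a set $T$ of $k$ points and $s$ further points, the \emph{decoys} $0,\dots,s-1$, each of mass one.
Add a background point of mass $L-k-s$.
We work in the space of functions on these points, with the mass-weighted inner product.

Every point $i$ other than the background gives a candidate $\phi_i=\mathbf 1_{\{i\}}-1/L$.
These vectors have squared norm $1-1/L$ and inner products $-1/L$, so all their correlations equal $-1/(L-1)=-\mu$.
Define
\begin{equation}\label{eq:depth}
\sigma_j=\frac{(g-j)_++2\sum_{j<i<s}\sigma_i}{L-j-2},\qquad j=s-1,\dots,0 .
\end{equation}
Let $\eta$ equal $1$ on $T$, $-\sigma_j$ on decoy $j$, and $0$ on the background.
The target is $\eta$ minus its mean.

On this instance FR acts as an outlier removal rule: it repeatedly deletes the candidate point whose value is farthest from the current mean.
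The depths~\eqref{eq:depth} are just large enough for the decoys to be deleted first.
The same instance can be realized as a binary learning problem.

\begin{prop}\label{prop:sharp}
Let $0<\mu=\gamma/(1+\lambda)\le1/(3k-2)$, and let $s$ maximize $\rho_s$.
\begin{enumerate}[(a)]
\item Suppose that $(k+s-1)\gamma<1$.
Then there is a training set with $|\hat C_{ij}|=\gamma$ for $i\ne j$ and $\OPT>\Jall$, on which a run of \GTL{} attains equality in Corollary~\ref{cor:ridge}.
\item Suppose that $\lambda=0$ and $1\le\rho'<\rho(k,\mu)$.
Then there is a distribution for which, almost surely for all large $m$, the sample correlations are at most $\gamma$ in absolute value and both~\eqref{eq:risk} and~\eqref{eq:excess} fail with $\rho'$ in place of $\rho$.
This holds for every way of breaking ties.
\end{enumerate}
\end{prop}

The condition in~(a) always holds for $\lambda=0$.
In the range of Theorem~\ref{thm:ratio}(ii) it reads $k\gamma<1$, for any $\lambda$.

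\section{Conclusions}
In this work we determined the worst-case cost of selecting $k$ sources and features greedily.
For small regularized correlation $\mu$ the cost is a factor $1+\Theta(k\mu)$, and the factor is finite exactly when $\mu<1/(2k-1)$.
This gives risk bounds for \GTL{} with a sharp leading constant, on a range of correlations more than three times as wide as before.
For $1/(3k-2)<\mu<1/(2k-1)$ our estimates of the factor differ by an absolute constant, and its exact value remains open.
We have not analyzed the randomized variant of \GTL.

\appendix
\section{Proofs}
We first prove Theorem~\ref{thm:ratio} and then derive the statements about \GTL.

For the first three lemmas, assume $L>2k$.
Fix a family of coherence at most $\mu=1/(L-1)$, a target, a run $S_0,\dots,S_k$, and a set $T$ of size $k$.
Step $t\in\{0,\dots,k-1\}$ takes $S_t$ to $S_{t+1}$.
We call it a \emph{mistake} if the added index is outside $T$, and \emph{correct} otherwise.
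Put
\[
q_t=|T\setminus S_t|,\qquad u_j=L-k-j .
\]
If $j$ mistakes precede step $t$, then $u_j+q_t=L-t$, $u_j>1$ and $1\le q_t\le k$.
Define the nonnegative quantities
\[
P_t=F(S_t)-F(S_t\cup T),\quad G_t=F(S_t)-F(S_{t+1}),\quad E_t=F(S_t\cup T)-F(S_{t+1}\cup T).
\]
They satisfy
\begin{equation}\label{eq:balance}
P_{t+1}=P_t-G_t+E_t,\qquad \sum_{t<k}E_t=F(T)-F(S_k\cup T).
\end{equation}

\begin{lemma}[{\cite[Lemma 5]{HSIG}}]\label{lem:coh}
For $t<k$, the vectors $\phi_i-\Pi_{S_t}\phi_i$ with $i\notin S_t$ are nonzero and have coherence at most $1/(L-t-1)$.
\end{lemma}
\begin{proof}
Take unit vectors with inner products $|c_{ij}|\le\nu<1$, and project out the vector with index $l$.
The others remain nonzero, and their correlations have absolute value
\[
\frac{|c_{ij}-c_{il}c_{jl}|}{\sqrt{(1-c_{il}^2)(1-c_{jl}^2)}}\le\frac{\nu+\nu^2}{1-\nu^2}=\frac1{1/\nu-1}.
\]
The claim follows by induction on $t$.
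\end{proof}

The next lemma bounds the progress of every step, and shows that a mistake must explain a definite part of the target outside the span of $T$.

\begin{lemma}\label{lem:step}
Suppose that $j$ mistakes precede step $t$. Write $u=u_j$, $q=q_t$, and
\[
\alpha(u,q)=\frac{u}{q(u+q-1)},\qquad c(u,q)=\frac{(u-q)_+^2}{q(u-1)(u+q)} .
\]
Then $0\le c(u,q)\le\alpha(u,q)\le1$ and $G_t\ge\alpha(u,q)P_t$.
If step $t$ is a mistake, then also $E_t\ge c(u,q)P_t$.
\end{lemma}
\begin{proof}
Let $\psi_i$ be the vectors of Lemma~\ref{lem:coh} scaled to unit length, and let $r$ be the residual of the target after projection onto the span of $S_t$.
Adding $i$ lowers $F$ by $\langle r,\psi_i\rangle^2$.
Put $\nu=1/(u+q-1)$ and $\alpha=\alpha(u,q)=u\nu/q\le1$.

Let $V$ be the span of $\{\psi_i:i\in T\setminus S_t\}$, with orthogonal projection $\Pi_V$.
By Gershgorin's theorem, the Gram matrix of these $q$ vectors has smallest eigenvalue at least $1-(q-1)\nu=u\nu$.
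Thus every vector $v$ satisfies
\begin{equation}\label{eq:frame}
\|\Pi_Vv\|^2\le\frac1{u\nu}\sum_{i\in T\setminus S_t}\langle v,\psi_i\rangle^2 .
\end{equation}
For $v=r$ the left side is $P_t$, and each summand is at most $G_t$ by the greedy rule.
This gives $G_t\ge\alpha P_t$.

Next put $\theta_0=\sqrt{q\nu/u}$. We have
\[
1-\theta_0^2=\frac{(u-1)(u+q)\nu}{u}>0,\qquad \sqrt\alpha-\theta_0=(u-q)\sqrt{\frac{\nu}{uq}} .
\]
The function $\varphi(\theta)=(\sqrt\alpha-\theta)/\sqrt{1-\theta^2}$ decreases on $[0,1)$, since its derivative has the sign of $\theta\sqrt\alpha-1$.
The last display gives $\varphi(\theta_0)_+^2=c(u,q)$, and so $c(u,q)\le\varphi(0)^2=\alpha$.

Suppose that step $t$ is a mistake and selects $\psi$.
By~\eqref{eq:frame} and Lemma~\ref{lem:coh}, $\theta:=\|\Pi_V\psi\|\le\theta_0$.
Write $\psi=\Pi_V\psi+\sqrt{1-\theta^2}\,\psi'$, where $\psi'$ is a unit vector.
This vector is orthogonal to the span of $S_t\cup T$ and extends it to the span of $S_{t+1}\cup T$.
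Hence $E_t=\langle r,\psi'\rangle^2$, and
\[
\sqrt{\alpha P_t}\le\sqrt{G_t}=|\langle r,\psi\rangle|\le\theta\sqrt{P_t}+\sqrt{1-\theta^2}\sqrt{E_t}.
\]
It follows that $\sqrt{E_t}\ge\varphi(\theta)\sqrt{P_t}\ge\varphi(\theta_0)\sqrt{P_t}$, which proves the last claim.
\end{proof}

Let $\alpha_t$ be the value of $\alpha$ at step $t$.
Let $c_t$ be the value of $c$ if step $t$ is a mistake, and let $c_t=0$ otherwise.
Put $\omega_t=1-\alpha_t+c_t$ and $W_t=\prod_{i=t}^{k-1}\omega_i$.

\begin{lemma}\label{lem:sum}
Suppose that the run makes at least one mistake. Then $0<\omega_t\le1$ for all $t$, and
\[
F(T)\ge\min\{1,B\}\,F(S_k),\qquad\text{where }B=\sum_{t<k}\frac{c_t}{W_t}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:step} gives $\omega_t\le1$.
If $q_t\ge2$, then $\alpha_t<1$.
If $q_t=1$, then step $t$ is a mistake because $S_k\ne T$, and $c_t>0$ because $u>1$.
In both cases $\omega_t>0$.

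Let $\xi_t=E_t-c_tP_t\ge0$ and $\Xi=\sum_t\xi_t$.
By~\eqref{eq:balance} and Lemma~\ref{lem:step}, $P_{t+1}\le\omega_tP_t+\xi_t$.
Iterating and using $\omega_i\le1$, we get $P_k\le W_tP_t+\Xi$ for every $t$. Therefore
\[
F(T)-F(S_k\cup T)=\Xi+\sum_tc_tP_t\ge\Xi+B\,(P_k-\Xi)_+\ge\min\{1,B\}\,P_k .
\]
The claim follows since $F(S_k)=P_k+F(S_k\cup T)$ and $F(S_k\cup T)\ge0$.
\end{proof}

The upper and the lower bound will lead to the same sum. To state it, define
\[
\kappa(u,q)=\left(\frac{u(u+q-2)}{(u-1)(u+q)}\right)^2,\qquad
\chi(u,q)=\frac{u}{u-1}\left(\frac{u-q}{u+q}\right)^2 .
\]

\begin{lemma}\label{lem:id}
Let $1\le s\le k$ and $L>k+s$. For $0\le j\le s$ put
\[
a_j=\frac{u_s(L-j)(L-j-1)}{u_j(L-s)(L-s-1)} .
\]
Then $a_j^{-2}=\prod_{i=j}^{s-1}\kappa(u_i,k)$ and $\displaystyle\sum_{j<s}a_j^2\,\chi(u_j,k)=\frac{s\,u_s}{u_0\,\rho_s}$.
\end{lemma}
\begin{proof}
We have $\sqrt{\kappa(u_i,k)}=\frac{u_i}{u_{i+1}}\cdot\frac{L-i-2}{L-i}$, so the product telescopes to the stated value.
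Put $K=k(k-1)$. Since $(u-k)(u+k-1)=u(u-1)-K$,
\[
a_j^2\chi(u_j,k)=\frac{u_s^2}{(L-s)^2(L-s-1)^2}\left(u_j(u_j-1)-2K+\frac{K^2}{u_j(u_j-1)}\right).
\]
As $u_0-u_s=s$ and $u_0u_s=D_s$, two telescoping sums give
\[
\sum_{j<s}u_j(u_j-1)=\frac{(u_0^3-u_0)-(u_s^3-u_s)}3=s\Big(D_s+\frac{s^2-1}3\Big),\qquad
\sum_{j<s}\frac1{u_j(u_j-1)}=\frac s{D_s}.
\]
The expressions in large parentheses thus add up to $\frac s{D_s}\big((D_s-K)^2+\frac13(s^2-1)D_s\big)$.
Comparing with~\eqref{eq:rhos} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:instance}
On the instance of Section~\ref{sec:worst} there is a run that selects the decoys $0,\dots,s-1$ in this order, followed by $k-s$ points of $T$.
With $s'=\min\{s,\lfloor g\rfloor+1\}$, it satisfies
\[
F(S_k)=\frac{s\,u_s}{u_0},\qquad F(T)=\sum_{j<s'}a_j^2\,\chi(u_j,k),
\]
where the $a_j$ are those of Lemma~\ref{lem:id} with $s'$ in place of $s$.
\end{lemma}
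\begin{proof}
The target and the candidates are orthogonal to the constants.
Together with the constants, the $\phi_i$ with $i\in S$ span all functions that are constant outside $S$.
So $F(S)$ is the weighted sum of squared deviations of $\eta$ from its mean, taken over the points outside $S$.
If these points have total mass $M>1$, deleting a unit mass at distance $e$ from their mean lowers the sum by $e^2M/(M-1)$.
Hence FR deletes a candidate point farthest from the current mean.

Let $\bar\eta_j=(k-\sum_{i\ge j}\sigma_i)/(L-j)<1$ be the mean after decoys $0,\dots,j-1$ have been deleted.
For $j\le g$, equation~\eqref{eq:depth} rearranges to $\sigma_j=1-2\bar\eta_j$.
For $j>g$ we have $\sigma_i=0$ for all $i\ge j$, and $2\bar\eta_j>1$.
So in all cases
\[
\sigma_j=(1-2\bar\eta_j)_+,\qquad \bar\eta_j+\sigma_j\ge1-\bar\eta_j>0 .
\]
Decoy $j$ lies below the mean, so $\bar\eta_j$ increases with $j$ and $\sigma_j$ is nonincreasing.
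At step $j$ all remaining values therefore lie in $[-\sigma_j,1]$, and by the last display decoy $j$ is a farthest point.
Once the decoys are deleted, only points of $T$ can be selected.
The run ends with mass $s$ at value $1$ and mass $u_s$ at value $0$, so $F(S_k)=su_s/(s+u_s)=su_s/u_0$.

To compute $F(T)$, delete $T$ first and then the decoys in order, which brings $F$ to zero.
The decoys $j,\dots,s-1$ and the background have total mass $u_j$. Denote their mean by $1-b_j$.
For $j\ge s'$ all their values are zero, so $b_{s'}=1$ and the later deletions contribute nothing.
Summing $1-\eta$ with weights over these points gives
\[
u_jb_j=(L-j)(1-\bar\eta_j)=u_{j+1}b_{j+1}+1+\sigma_j .
\]
For $j<s'$ we have $1+\sigma_j=2(1-\bar\eta_j)=2u_jb_j/(L-j)$.
Thus $b_{j+1}=b_j\sqrt{\kappa(u_j,k)}$, which means $b_j=a_j$.
The distance from decoy $j$ to the mean $1-a_j$ is $1+\sigma_j-a_j=a_j(u_j-k)/(u_j+k)$.
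Its deletion therefore lowers $F$ by $a_j^2\chi(u_j,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
For the upper bounds, let $T$ be optimal and let $s$ be the number of mistakes.
If $s=0$ then $S_k=T$, so we assume $s\ge1$ and apply Lemma~\ref{lem:sum}.
Note that $q_k=s$. At a correct step, in the notation of Lemma~\ref{lem:step},
\begin{equation}\label{eq:correct}
\omega_t=1-\alpha(u,q)=\frac{(q-1)(u+q)}{q(u+q-1)}=\frac{q_{t+1}(L-t)}{q_t(L-t-1)} .
\end{equation}

\emph{Part (i).}
Here $L\ge3k-1>2k$, so $u\ge L-2k+1\ge k\ge q$ at every step.
Let $v_t$ be the value of $uq/(u+q)$ at time $t$; in particular $v_k=su_s/u_0$.
A correct step lowers $q$ by one, and~\eqref{eq:correct} says that $\omega_t=v_{t+1}/v_t$.
A mistake lowers $u$ by one. In that case the identity
\[
(q-1)(u-1)(u+q)^2+(u-q)^2(u+q-1)=uq(u+q-2)^2
\]
gives
\[
\omega_t=\frac{u(u+q-2)^2}{(u-1)(u+q)(u+q-1)}=\kappa(u,q)\,\frac{v_{t+1}}{v_t},
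\qquad\text{and also}\qquad c_tv_t=\chi(u,q).
\]
If the mistakes occur at steps $t_0<\dots<t_{s-1}$, it follows that
\[
B=\frac{u_0}{s\,u_s}\sum_{j<s}\frac{\chi(u_j,q_{t_j})}{\prod_{i=j}^{s-1}\kappa(u_i,q_{t_i})} .
\]
For $1\le q\le u$, the function $\chi(u,q)$ decreases in $q$ and $\kappa(u,q)$ increases in $q$.
Replacing every $q_{t_j}$ by $k$ can thus only lower the sum, and Lemma~\ref{lem:id} yields $B\ge1/\rho_s$.
Since $D_1-k(k-1)=g(L-1)$, we have
\[
\rho_1=\Big(\frac{L-2}{g}\Big)^2=\Big(\frac{1-\mu}{1-(2k-1)\mu}\Big)^2\ge1 .
\]
Lemma~\ref{lem:sum} now gives $\rho(k,\mu)\le\max_s\rho_s$.

Conversely, $g\ge k-1$, so $s'=s$ in Lemma~\ref{lem:instance} for every $s\le k$.
By Lemma~\ref{lem:id}, that instance has $F(S_k)=\rho_sF(T)>0$.

\emph{Part (ii).}
The assumption gives $g\ge\sqrt2\,k$, so part~(i) applies.
Put $i=s-1\in[0,k-1]$. Then $D_s-k(k-1)=g(L-1)-(L-k)i$, and
\begin{align*}
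(L-2)\big(D_s-k(k-1)\big)-g(L-s)(L-s-1)&=i\big(g(2L-3-i)-(L-2)(L-k)\big)\\
&\ge i\big(g^2-2k(k-1)\big)\ge0 .
\end{align*}
Dropping the second term in the denominator of~\eqref{eq:rhos}, we obtain $\rho_s\le(L-2)^2/g^2=\rho_1$.

\emph{Part (iii).}
Here $0<g\le k$, so $L\le3k$ and $H=\sum_{j<k}(g-j)_+^2\le k^3$.
At a mistake $q_{t+1}=q_t$ and $\omega_t\le1$.
So the last expression in~\eqref{eq:correct} is an upper bound on $\omega_t$ at every step, and $W_t\le\frac{s(L-t)}{q_t(L-k)}$.
For a mistake at step $t$ preceded by $j$ others,
\[
\frac{c_t}{W_t}\ge\frac{(u_j-q_t)_+^2\,(L-k)}{s\,(u_j-1)(L-t)^2}\ge\frac{(g-j)_+^2}{sL^2}.
\]
The sequence $(g-j)_+^2$ is nonincreasing, so its average over $j<s$ is at least its average over $j<k$.
Hence $B\ge H/(kL^2)\ge H/(9k^3)$, and Lemma~\ref{lem:sum} gives the upper bound.

For the lower bound, use Lemma~\ref{lem:instance} with $s=\lfloor k/2\rfloor$.
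Since $u_0\ge k$, we have $F(S_k)\ge s(k-s)/k\ge(k^2-1)/(4k)$.
Let $j<s'$. Then $u_j\ge k$, and because $u/(u+k-1)$ increases in $u$,
\[
\frac{a_j}{L-j}=\frac1{L-s'}\cdot\frac{u_{s'}}{u_{s'}+k-1}\cdot\frac{u_j+k-1}{u_j}\le\frac1{L-s'}\le\frac1{2k-1}.
\]
Thus $F(T)\le\frac{kH}{(k-1)(2k-1)^2}$. For $k\ge2$ we conclude that
\[
\frac{F(S_k)}{F(T)}\ge\frac{(k^2-1)(k-1)(2k-1)^2}{4k^2H}\ge\frac{27k^3}{128H}\ge\frac{k^3}{5H}.
\]

\emph{Part (iv).}
Take $L=2k$ and $s=1$ in Lemma~\ref{lem:instance}.
The coherence is $1/(2k-1)$, and $F(T)=0<F(S_k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
Let $\bZ_i$ be the $i$th column of $\bZ$ and $\boldsymbol e_i$ the $i$th coordinate vector. Put
\begin{equation}\label{eq:embed}
\phi_i=(\bZ_i/\sqrt m,\ \sqrt\lambda\,\boldsymbol e_i),\qquad \tilde y=(\by/\sqrt m,\ \boldsymbol0).
\end{equation}
Then $J(\bw)=\|\tilde y-\sum_iw_i\phi_i\|^2$, so \GTL{} is FR for this family and target.
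The coherence is at most $\gamma/(1+\lambda)$.
Replacing $\tilde y$ by its projection onto the span of all the $\phi_i$ subtracts $\Jall$ from every $F(S)$, and so keeps the run valid.
The claim is now the definition of $\rho$.
\end{proof}

To prove Theorem~\ref{thm:risk} we use the relative deviation bound of Vapnik and Chervonenkis~\cite[Theorem 5.1]{BBL}.
Suppose that a class of events has at most $M$ distinct traces on any $2m$ points.
Then, with probability at least $1-\delta'$, every event $Q$ in the class satisfies
\begin{equation}\label{eq:vc}
\mathbb P(Q)-\mathbb P_m(Q)\le2\sqrt{\mathbb P(Q)\,\frac{\ln M+\ln(4/\delta')}m}.
\end{equation}
Here $\mathbb P_m$ is the empirical measure, and we write $\E_m$ for the corresponding average.

\begin{lemma}\label{lem:dev}
Fix a measurable function $f_0(\bx,y)$ with values in $[-1,1]$.
With probability at least $1-\delta/3$, every affine function $h$ of at most $k$ features and source predictions satisfies
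\[
\sqrt{\E(\clip h-f_0)^2}\le\sqrt{\E_m(\clip h-f_0)^2}+4\sqrt\Delta .
\]
\end{lemma}
\begin{proof}
Let $e=|\clip h-f_0|\in[0,2]$. For $t\ge0$, the event $e>t$ occurs exactly when
\[
(h>f_0+t\ \text{ and }\ 1>f_0+t)\qquad\text{or}\qquad(h<f_0-t\ \text{ and }\ {-1}<f_0-t).
\]
For a fixed support and a fixed point, these are four affine inequalities in $k+2$ parameters: the coefficients, the intercept and $t$.
By Sauer's lemma, $8m$ such inequalities have at most $(8m+1)^{k+2}$ truth patterns.
So~\eqref{eq:vc} applies to the events $\{e>t\}$ with $M=N^k(8m+1)^{k+2}\le(25mN)^{k+2}$ and $\delta'=\delta/3$.
Integrating over $t$ and using the Cauchy--Schwarz inequality,
\[
\E e^2-\E_me^2\le2\sqrt\Delta\int_0^22t\sqrt{\mathbb P(e>t)}\,dt\le4\sqrt\Delta\sqrt{\E e^2}.
\]
This proves the claim, because $X(X-Y)\le X^2-Y^2$ for $X\ge Y\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
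The statements about $\rho$ are part of Theorem~\ref{thm:ratio}.
Apply Lemma~\ref{lem:dev} with $f_0=y$ and with $f_0=f(\bx)$.
It covers $h_{\hat\bw}$, since standardization is affine in each column.
Truncation does not increase the loss, so $\hat R(\hat h)\le J(\hat\bw)$, and~\eqref{eq:risk} follows from Corollary~\ref{cor:ridge}.

For~\eqref{eq:excess}, condition on $\bx_1,\dots,\bx_m$ and use the vectors~\eqref{eq:embed}.
Define $\tilde f$ like $\tilde y$, with $f(\bx_i)$ in place of $y_i$, and let $\zeta=\tilde y-\tilde f$.
Choose a set $T$ of size $k$, depending only on the inputs, with $\|\tilde f-\Pi_T\tilde f\|^2=A$.
The variables $y_i-f(\bx_i)$ are independent and centered, and each lies in an interval of length $2$.
By Hoeffding's inequality, a fixed unit vector $v$ has $\langle v,\zeta\rangle>\sqrt{2\Delta}$ with probability at most $e^{-m\Delta}$.
For each $S$ of size $k$, the unit sphere of the span of $S\cup T$ has a $\frac12$-net of size at most $5^{2k}$.
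Since $(25N)^ke^{-m\Delta}\le\delta/3$, with probability at least $1-\delta/3$ we have
\[
\|\Pi_{S\cup T}\zeta\|\le2\sqrt{2\Delta}\qquad\text{for all }S\text{ of size }k .
\]

Now let $S$ be the selected set, $U=S\cup T$, and $y'=\tilde f+\Pi_U\zeta$.
The vectors $y'$ and $\tilde y$ have the same projection onto the span of $U$.
So the run of \GTL{} is also a run of FR for the target $y'$ and the family indexed by $U$, and $\Pi_Sy'=\Pi_S\tilde y$. Hence
\[
\|y'-\Pi_S\tilde y\|\le\sqrt\rho\,\|y'-\Pi_Ty'\|\le\sqrt\rho\,\big(\sqrt A+\|\Pi_U\zeta\|\big).
\]
As $|f|\le1$, truncation does not increase the distance to $f$, and therefore
\[
\sqrt{\E_m(\hat h-f)^2}\le\|\tilde f-\Pi_S\tilde y\|\le\sqrt{\rho A}+2(1+\sqrt\rho)\sqrt{2\Delta}.
\]
Lemma~\ref{lem:dev} adds $4\sqrt\Delta$. Since $\rho\ge1$ and $4\sqrt2+4<10$, we obtain~\eqref{eq:excess}.
We have used three events, each failing with probability at most $\delta/3$, and none of them depends on $\gamma$.
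\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $F_0$ be the error function of the instance in Section~\ref{sec:worst}.
Its target lies in the span of the $k+s$ candidates.
By Theorem~\ref{thm:ratio}(i) and the choice of $s$, the set $T$ is optimal and $F_0(S_k)=\rho(k,\mu)F_0(T)>0$.

(a) Let $\bC$ be the matrix of order $k+s$ with unit diagonal and off-diagonal entries $-\gamma$.
It is positive definite by assumption, and $(\bC+\lambda\bI)/(1+\lambda)$ is the Gram matrix of the normalized candidates.
Let $\bb$ be a positive multiple of the vector of their inner products with the target, small enough that $\bb^\top\bC^{-1}\bb<1$.
Then $\left(\begin{smallmatrix}\bC&\bb\\ \bb^\top&1\end{smallmatrix}\right)$ is positive definite.
For even $m\ge k+s+2$, it is the Gram matrix of vectors in the zero-mean subspace of $\R^m$.
After a rotation of this subspace, the last vector is $\by/\sqrt m$ for a balanced $\by\in\{-1,1\}^m$.
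We take the others as the columns of $\bZ/\sqrt m$.
The minimum of $J$ over a support $S$ is then $1-\bb_S^\top(\bC_S+\lambda\bI)^{-1}\bb_S$.
This equals $\Jall$ plus a fixed positive multiple of $F_0(S)$, which proves~(a).

(b) By continuity of~\eqref{eq:rhos}, we can build the instance with a coherence $\mu'<\gamma$ and still have $F_0(S_k)>\rho'F_0(T)$.
Replace each $\sigma_j$ by $\sigma_j+\varepsilon^{j+1}$ for a small $\varepsilon>0$.
The depths become strictly decreasing.
The margin $\sigma_j+2\bar\eta_j-1\ge0$ by which decoy $j$ beats the points of $T$ grows by
\[
\varepsilon^{j+1}\Big(1-\frac2{L-j}\Big)-\mathcal O(\varepsilon^{j+2})>0 .
\]
So for small $\varepsilon$ the first $s$ selections involve no ties, and $F_0(S_k)>\rho'F_0(T)$ persists.
All choices in the remaining steps give the same value of $F_0(S_k)$.

Let $\bC$ be the correlation matrix of this instance.
Take $n=0$, and let $\bx$ be $\bC^{1/2}$ times a vector of independent random signs, rescaled into the unit ball.
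Linear functions of $\bx$ then form an isometric copy of the span of the candidates.
Let $f$ be the linear function corresponding to the target.
Scale it, and $F_0$ with it, so that its projection onto every subset of the coordinates is bounded by $1/2$.
Draw $y\in\{-1,1\}$ with conditional mean $f(\bx)$.

Almost surely, all sample moments converge.
So for large $m$ the sample correlations are at most $\gamma$ in absolute value, and \GTL{} selects the decoys first.
The least squares fit on each subset converges uniformly to the corresponding projection of $f$, so truncation is eventually inactive.
Writing $F_{\min}=\min_{|T'|=k}F_0(T')$, we get
\[
R(\hat h)-R(f)\to F_0(S_k),\qquad \Jall\to R(f),\qquad \OPT-\Jall\to F_{\min},\qquad A\to F_{\min}.
\]
Since $\Delta\to0$ and $F_0(S_k)>\rho'F_{\min}$, both inequalities eventually fail with $\rho'$ in place of $\rho$.
\end{proof}

\end{document}
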